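# The Least Overshoot in Rapid Stabilization of Stiffly Bonded Multilayer Timoshenko Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer Timoshenko beam with a force and a torque at one end of each layer can be stabilized at any exponential rate $\omega$. We determine how large the accompanying overshoot must be as the adhesive stiffness $k$ tends to infinity. The coefficients are constant, the number of layers is arbitrary but fixed, the anti-damping at the uncontrolled tip is non-critical, and $\omega$ is bounded below with $\omega=o(\sqrt k)$. An integer computed from the tip coefficients separates two regimes. If it is positive, the logarithm of the least overshoot has order $\sqrt k$. If it is zero and the cut-off frequencies of the laminate are distinct, the least overshoot is $\exp((\gamma+o(1))\sqrt\omega\,k^{1/4})$, and we find the exact constant $\gamma$. The lower bounds hold for all controllers, and a linear sampled-data state feedback achieves the upper bounds. In the second regime, block backstepping with a fixed target ODE has overshoot at least $\exp(c\sqrt k)$. The same theorem gives the sharp Gevrey radius for rapid stabilization of the wave equation on a rectangle from one side.

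## 1 Introduction

**Stiffly Bonded Laminates.** The layers of a laminate are glued so that they act as one body, and the adhesive is meant to be stiff. Chen, Vazquez, Qiao and Krstic [1] proved that an $N$-layer Timoshenko beam with an anti-damped tip admits, for every $\omega>0$, a boundary feedback under which its state satisfies
$$\|Z(t)\|\le Ke^{-\omega t}\|Z(0)\|.\tag{1}$$
Their theorem gives no value for the overshoot $K$. Yet $K$ bounds the transient that the adhesive must bear, and (1) guarantees no decay before the time $\omega^{-1}\log K$. We ask how small any controller can make $K$ when the adhesive stiffness $k$ is large.

**Literature: Rapid Stabilization of Beams.** Backstepping gives arbitrary decay rates for Euler–Bernoulli beams [2], Timoshenko beams [3] and laminates [1]. The last two designs use the theory of coupled hyperbolic systems [4,5], which Huang and Wang [6] have also applied to a plate. Gramian feedbacks [7,8] give arbitrary rates for exactly controllable reversible systems. None of these works determines the least overshoot under strong coupling.

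**Literature: Overshoot and Cost of Control.** The cost of fast controls was studied by Seidman [9] and, for Schrödinger equations, by Miller [10]. Quan and Wang [11] and Huang, Quan and Wang [12] study the optimal prefactor in (1) as a function of the rate. The works closest to our limit concern scalar waves in finite time. Allibert [13] showed that, on a cylinder, the degree of analyticity needed for controllability decreases as an inverse power of the control time. Yax [14] studies uniform controllability in the presence of a large potential. We know of no earlier exact exponent for the overshoot in the limit of strong coupling.

**Contribution.** For constant coefficients, fixed $N$, non-critical tips and rates bounded below with $\omega=o(\sqrt k)$, we prove the following.

- First, call a tip supercritical if its anti-damping exceeds its impedance. If the separate layers have more supercritical tips than the perfectly bonded beam, the least $\log K$ has order $\sqrt k$.
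- Second, in the remaining case, if the cut-off frequencies are distinct, the least $\log K$ is $(\gamma+o(1))\sqrt\omega\,k^{1/4}$, with $\gamma$ given by (13). The cost is due to waves of nearly zero group velocity. It is halved in the exponent when fast waves convert into these slow waves at the tip, which then acts as a second actuator. This happens for almost all tip coefficients.
- Third, in that case the design of [1] with a fixed target ODE has $\log K\ge c\sqrt k$, so it is exponentially far from optimal.

The proofs combine several classical ideas: the normal mode analysis of Kreiss [15], solving the equation sideways in $x$ [16], Hörmander's $\bar\partial$ correction of local solutions [17], and lower bounds from the zeros of an analytic function, as in [18]. The weight in Lemma 2 is suggested by the spectral shift of Gramian feedbacks [7,8].

Section 2 gives the model, and Section 3 the control law and main results. Section 4 constructs the controller, and Section 5 proves the bounds. Section 6 returns to the beam, Section 7 gives examples, and Section 8 concludes.

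## 2 Problem Statement

We use the model of [1], with $N\ge2$ and all interface stiffnesses multiplied by $k$:
$$\begin{aligned}\beta_iv_{i,tt}&=\eta_i(v_{i,xx}+\theta_{i,x})-k\,\partial_{v_i}\mathcal W,\\ \zeta_i\theta_{i,tt}&=\alpha_i\theta_{i,xx}-\eta_i(v_{i,x}+\theta_i)-k\,\partial_{\theta_i}\mathcal W,\\ \mathcal W&=\tfrac12\sum_{i=1}^{N-1}\left[k^i_{no}(v_i-v_{i+1})^2+k^i_{ta}(h^i_1\theta_i+h^i_2\theta_{i+1})^2\right].\end{aligned}\tag{2}$$
Here $0<x<1$ and all coefficients are positive constants. The $2N$ inputs are $v_{i,x}(1,t)$ and $\theta_{i,x}(1,t)$. At the tip $x=0$, with real $\xi_l$,
$$v_{i,x}=\theta_i-\xi_{2i-1}v_{i,t}-\xi_{2i}v_i,\qquad\theta_{i,x}=0.\tag{3}$$

We solve the problem for the larger class of systems
$$\begin{gathered}Mw_{tt}=w_{xx}+Gw_x-Rw-kLw,\\ w_x(0,t)+\Xi w_t(0,t)=Bw(0,t),\qquad w_x(1,t)=U(t).\end{gathered}\tag{4}$$
All matrices are real, constant and $n\times n$. The matrices $M,L,R,\Xi$ are symmetric, $M>0$, $L\ge0$, $L\ne0$, and $G^T=-G$. The beam takes this form for $w=(\sqrt{\eta_i}v_i;\sqrt{\alpha_i}\theta_i)$, with $M=\operatorname{diag}(\beta_i/\eta_i;\zeta_i/\alpha_i)$, $\Xi=\operatorname{diag}(\xi_{2i-1};0)$ and
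$$G=\begin{bmatrix}0&\Gamma\\-\Gamma&0\end{bmatrix},\quad B=\begin{bmatrix}-\operatorname{diag}(\xi_{2i})&\Gamma\\0&0\end{bmatrix},\quad R=\begin{bmatrix}0&0\\0&\Gamma^2\end{bmatrix},\quad\Gamma=\operatorname{diag}\sqrt{\eta_i/\alpha_i}.\tag{5}$$
Equal transport speeds are allowed. Let $M_0,\Xi_0$ be the orthogonal compressions of $M,\Xi$ to $\ker L$. They describe the perfectly bonded system.

**Assumption 1 (non-critical tip).** The matrices $M^{1/2}-\Xi$ and $M_0^{1/2}-\Xi_0$ are invertible.

Their numbers of negative eigenvalues are denoted by $p$ and $p_0$, with $p_0=0$ if $\ker L=0$.

**Assumption 2 (distinct cut-offs).** The positive eigenvalues $\nu_j^2$ of $M^{-1}L$ are simple.

We call the numbers $\nu_j>0$ the *cut-offs*. Choose real unit vectors with $Le_j=\nu_j^2Me_j$, and put $c_j=(e_j^TMe_j)^{-1/2}$.

The state is $Z=(w,w_t)\in\mathcal H=H^1\times L^2$. Adding the adhesive energy to the norm would change the overshoot by at most a power of $k$. Under Assumption 1, the Riemann variables $w_x\pm M^{1/2}w_t$ turn (4) into a well-posed hyperbolic system, as in [1]. Each initial state and each $U\in L^2_{\rm loc}$ give a unique solution, continuous in $\mathcal H$. The usual weighted energy estimate for these variables, together with $\sqrt k\,w$ and $w(0,t)$, bounds the semigroup with $U=0$:
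$$\|S(t)\|\le e^{C\sqrt k(1+t)},\qquad k\ge1.\tag{6}$$
Throughout, $C$ and $c$ are positive constants independent of $k$.

The **least overshoot** $\mathcal O_k(\omega)$ is the infimum of the $K$ such that every initial state has some input $U\in L^2_{\rm loc}$ for which (1) holds. It is therefore a lower bound for every controller, linear or not. Limits are taken along any sequence $k\to\infty$. A rate $\omega=\omega(k)$ is *admissible* if $\inf\omega>0$ and $\omega=o(\sqrt k)$. In particular, every fixed rate is admissible.

## 3 Controller design

### 3.1 Block decomposition of the waves

Put $m=\sqrt k$, $\varepsilon=1/m$ and $\sigma=\varepsilon s$, where $s$ is the Laplace variable. The equation and the tip condition define the operator
$$\mathcal P(s)w=\big(-w''-Gw'+(s^2M+R+m^2L)w,\ \ w'(0)+(s\Xi-B)w(0)\big).\tag{7}$$
No condition is imposed at $x=1$, since the input can be read off from $w$. A *right inverse* is an operator $\mathcal R(s)$ on $L^2\times\mathbb C^n$ with $\mathcal P\mathcal R=I$. Its values are measured in the norm $\sup_x((1+|s|)|w|+|w'|)$.

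For $Y=(w,\varepsilon w')$, the problem $\mathcal Pw=(f,g)$ becomes
$$\begin{gathered}\varepsilon Y'=\mathcal AY-(0,\varepsilon^2f),\qquad\mathcal TY(0)=\varepsilon g,\\ \mathcal A=\begin{bmatrix}0&I\\\sigma^2M+L+\varepsilon^2R&-\varepsilon G\end{bmatrix},\qquad\mathcal T=\begin{bmatrix}\sigma\Xi-\varepsilon B&I\end{bmatrix}.\end{gathered}\tag{8}$$

Fix $\nu\in\mathbb R$, and let $E_+,E_0,E_-$ be the positive, null and negative spectral subspaces of $A=L-\nu^2M$. At the *base point* $(\sigma,\varepsilon)=(i\nu,0)$, the matrix $\mathcal A$ has the spectral subspaces
$$V_d=\{(y,-A^{1/2}y):y\in E_+\},\quad V_u=\{(y,A^{1/2}y):y\in E_+\},\quad V_f=E_-^2,\quad V_0=E_0^2.$$
They contain the decaying, growing, fast and slow waves, respectively. When $\nu=0$, we count $\ker L$ as $E_-$ instead of $E_0$. Thus $V_0\ne0$ only for $\nu=\pm\nu_j$. The subspaces and their spectral projections $\Pi_d,\Pi_u,\Pi_f,\Pi_0$ extend analytically to $(\sigma,\varepsilon)$ near the base point. There, $e^{xm\mathcal A}\Pi_d$ and $e^{-xm\mathcal A}\Pi_u$ are $O(e^{-cmx})$ for $x\ge0$.

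At the base point, for $y\in E_+$ and $y'\perp E_+$, the symmetry of $\Xi$ gives
$$\operatorname{Re}\langle\mathcal T(y,\,y'-A^{1/2}y),y\rangle=-\langle A^{1/2}y,y\rangle.\tag{9}$$
So $\mathcal T$ is injective on this $n$-dimensional set of vectors. Hence it maps $V_d\oplus V_f\oplus V_0$ onto $\mathbb C^n$ near the base point, with an analytic right inverse.

**The slow block.** Let $\nu=\nu_j$, $e=e_j$ and $b=2\nu_j/c_j^2$. The polynomial $\det(z-\mathcal A)=\det(z^2+\varepsilon zG-\sigma^2M-L-\varepsilon^2R)$ is even in $z$, by transposition. Therefore $\mathcal A$ has trace zero on the plane $V_0$, and there $\mathcal A^2=\hat\mu(\sigma,\varepsilon)I$.

The analytic function $\hat\mu$ is real for imaginary $\sigma$ and real $\varepsilon$, because $\mathcal A$ is then real. For $\varepsilon=0$ it is the small eigenvalue of $\sigma^2M+L$, so $\partial_\sigma\hat\mu=ib$ at the base point. Put $\mu(s)=m^2\hat\mu(\varepsilon s,\varepsilon)$. Given $\delta\in(0,1)$, shrink the neighborhood until $|\mu'(s)-imb|\le\delta mb/2$. Then $\mu$ is a conformal coordinate whose range contains a disc $|\mu|<2\varrho m^2$, with $\varrho>0$ independent of $m$, and
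$$|\operatorname{Im}\mu-mb\operatorname{Re}s|\le\tfrac\delta2\,mb\,|\operatorname{Re}s|.\tag{10}$$
With $\kappa=\sqrt\mu$, $\operatorname{Re}\kappa\ge0$, we have for $|x|\le1$
$$e^{xm\mathcal A}\Pi_0=\Big(\cosh\kappa x+\frac{\sinh\kappa x}{\kappa}m\mathcal A\Big)\Pi_0=O\big(me^{|x|\operatorname{Re}\kappa}\big).\tag{11}$$
The vectors $q=\Pi_0(0,e)$ and $\mathcal Aq$ form an analytic basis of $V_0$.

**Conversion at the tip.** Let $P_\perp$ be the orthogonal projection onto $e^\perp$. By (9) with $y'\in E_-$, the map $P_\perp\mathcal T:V_d\oplus V_f\to e^\perp$ has an analytic right inverse $J$. Define an operator $\mathcal K$ and a linear functional $\tau$ by
$$\mathcal K=I-JP_\perp\mathcal T,\qquad\mathcal T\mathcal KY=\tau(Y)\,e.\tag{12}$$
At the base point, $\tau(q)=1$.

We say that $\nu_j$ **converts** if $\mathcal T(V_d\oplus V_f)=\mathbb C^n$ at points $(\sigma,\varepsilon)$ arbitrarily close to the base point. Equivalently, $\tau$ does not vanish on $V_d\oplus V_f$ identically in $(\sigma,\varepsilon)$. Set
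$$\gamma=\max_j\ \ell_j\frac{\sqrt{2\nu_j}}{c_j},\qquad\ell_j=\begin{cases}1/2&\text{if }\nu_j\text{ converts},\\1&\text{otherwise}.\end{cases}\tag{13}$$

### 3.2 Boundary control law and main results

Suppose that $\mathcal R$ is a bounded analytic right inverse on a strip $-\omega<\operatorname{Re}s<\Omega$. Choose a waiting time $T_1>0$. Let $\vartheta(t)$ be a translate of a fixed smooth function, equal to $1$ for $t\le T_1$ and to $0$ for $t\ge T_1+1$.

Given $Z^*\in\mathcal H$, let $w^0$ be the solution starting from $Z^*$ with $U=0$. The function $\vartheta w^0$ satisfies the equation and the tip condition up to the residuals
$$f=M(2\vartheta'w^0_t+\vartheta''w^0),\qquad g=\vartheta'\,\Xi w^0(0,\cdot).$$
Let $w^1$ be the real part of the inverse two-sided Laplace transform of $\mathcal R(\hat f,\hat g)$. Then
$$w=\vartheta w^0-w^1,\qquad U(t)=-w^1_x(1,t)\tag{14}$$
solves (4) for $t>0$. Its initial state is $(I-\mathcal E)Z^*$, where $\mathcal EZ^*$ is the state of $w^1$ at $t=0$. We will choose $T_1$ so that $\|\mathcal E\|\le1/2$, and take $Z^*=(I-\mathcal E)^{-1}Z(0)$. Restarting this law periodically from the measured state gives a linear sampled-data feedback.

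**Theorem 1.** *Let Assumption 1 hold and let $\omega$ be admissible. Then $p\ge p_0$.*

*(a) If $p=p_0$ and Assumption 2 holds, then*
$$\log\mathcal O_k(\omega)=(\gamma+o(1))\sqrt\omega\,k^{1/4}.\tag{15}$$

*(b) If $p>p_0$, then $c\sqrt k\le\log\mathcal O_k(\omega)\le C\sqrt k$ for large $k$. The lower bound also holds for $\omega=0$.*

*Both upper bounds are achieved by a linear sampled-data state feedback.*

Next, let $\mathcal N_k(T)$ be the infimum of the $K$ such that every state can be steered to zero in time $T$ with $\|Z(t)\|\le K\|Z(0)\|$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $-M^{1/2}<\Xi<M^{1/2}$, $T\to\infty$ and $T^2\log k=o(\sqrt k)$, then*
$$\Big(\frac{\gamma^2}4-o(1)\Big)\frac{\sqrt k}T\le\log\mathcal N_k(T)\le(\gamma^2+o(1))\frac{\sqrt k}T.$$

*(b) Let a time $t_1$ and a matrix $E_1$ be independent of $k$. Suppose that, for every initial state, a controller gives $\|Z(t)\|\le K_k\|Z(0)\|$ and makes $X=w(0,\cdot)$ obey $\dot X=E_1X$ for $t>t_1$. Then $K_k\ge e^{c\sqrt k}$ for large $k$.*

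Both theorems are proved in Section 5.

## 4 Controller Analysis

For admissible $\omega$, put
$$\rho=\sqrt{\omega m},\qquad\Omega=\sqrt{\omega\rho},\qquad r=\sqrt{\Omega\rho}.\tag{16}$$
Then $\omega+\log m\ll\Omega\ll r\ll\rho\ll m$. We call a quantity *tame* if it is at most $e^{o(\rho)}$, uniformly in $s$. Powers of $m$, $e^{C\Omega}$ and $e^{Cr}$ are tame.

**Theorem 3.** *Under Assumption 2, there is an analytic right inverse on the strip $-\omega<\operatorname{Re}s<\Omega$ with norm at most $e^{(\gamma+o(1))\rho}$.*

We construct it locally in frequency and then join the pieces. We use the Cauchy transform
$$\mathcal C[\varphi](z)=\frac1\pi\int\frac{\varphi(z')}{z-z'}\,d\mathrm{Area}(z'),$$
taken over the domain under discussion. It satisfies $\bar\partial\,\mathcal C[\varphi]=\varphi$ there.

### 4.1 Frequencies away from the cut-offs

Let $\mathcal R_0(s)(f,g)$ be the solution of $\mathcal Pw=(f,g)$ with $w(0)=0$. This is an initial value problem in $x$, so $\mathcal R_0$ is entire.

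**Lemma 1.** *Let $|\operatorname{Re}s|\le4\Omega$.*

*(i) We have $\|\mathcal R_0\|\le e^{Cm}$. There is a constant $\nu_*$ such that $\|\mathcal R_0\|\le e^{C\Omega}$ when $|\operatorname{Im}s|\ge\nu_*m$. This part holds for any $\Omega$ with $1\le\Omega=O(m)$.*

*(ii) For $\sigma$ in a fixed neighborhood of any $i\nu$, the matrix $e^{xm\mathcal A}\Pi_f$ is tame for $|x|\le1$. There is also an analytic right inverse $\mathcal R_{\rm in}$. It is tame if $V_0=0$, and bounded by a tame multiple of $e^{\operatorname{Re}\kappa}$ if $\nu=\nu_j$.*

*Proof.* Put $a^2=(\operatorname{Im}\sigma)^2+\varepsilon^2\Omega^2$. For a solution $Y=(y_1,y_2)$ of $\varepsilon Y'=\mathcal AY$, let
$$Q=|y_2|^2+\langle(a^2M-L)y_1,y_1\rangle.$$
Since $G$ is skew and $|\sigma^2+a^2|\le C\varepsilon\Omega a$,
$$|Q'|=2m\left|\operatorname{Re}\langle((\sigma^2+a^2)M+\varepsilon^2R)y_1,y_2\rangle\right|\le C\Omega\,a|y_1||y_2|.$$
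So $Q$ changes by a factor of at most $e^{C\Omega}$ on any invariant subspace where it is comparable to $|y_2|^2+a^2|y_1|^2$.

This comparison holds on all of $\mathbb C^{2n}$ when $|\operatorname{Im}\sigma|\ge\nu_*$ and $\nu_*$ is large. Variation of constants then gives the second bound in (i). For the remaining $s$, the matrix $\mathcal A$ is bounded, which gives the first.

On $V_f$ the comparison holds by continuity if $\nu\ne0$. If $\nu=0$, the projection $\Pi_f$ differs from its base value by $O(|\sigma|^2+\varepsilon)$. On $V_f$ we then have
$$\langle Ly_1,y_1\rangle\le C(|\sigma|^4+\varepsilon^2)|Y|^2\le Ca^2(|\sigma|^2+\Omega^{-2})|Y|^2,$$
so the comparison holds again. As $a\ge\varepsilon$, the matrix $e^{xm\mathcal A}\Pi_f$ is tame.

To define $\mathcal R_{\rm in}$, solve the differential equation in (8) with $\Pi_uY(1)=0$ and $(I-\Pi_u)Y(0)=0$. Then satisfy the tip condition by adding a homogeneous solution in $V_d\oplus V_f\oplus V_0$, using (9). The bounds follow from the above and (11). ∎

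### 4.2 Frequencies near a cut-off

Let $\nu=\nu_j$, $\ell=\ell_j$ and $\lambda=(1+\delta)bm\omega$, and set
$$\mathcal D=\{\mu:\ |\operatorname{Re}\mu|<\varrho m^2,\ -\lambda<\operatorname{Im}\mu<2bm\Omega\}.$$
By (10), $|\operatorname{Re}s|\le4\Omega$ on $\mathcal D$. Also, $\mathcal D$ covers all $s$ with $-\omega\le\operatorname{Re}s\le\Omega$ and $|\operatorname{Im}s-m\nu_j|\le cm$.

**Lemma 2.** *On $\mathcal D$ there is an analytic right inverse bounded by a tame multiple of $e^{\ell\sqrt\lambda}$.*

*Proof. Step 1: a tame inverse where $\operatorname{Re}\kappa>r$.* The vectors $\mathcal Aq\pm\varepsilon\kappa q$ are eigenvectors of $m\mathcal A$ with eigenvalues $\pm\kappa$. Their eigenprojections are $O(m)$. Integrate $V_u$ and the growing slow wave from $x=1$, and all other components from $x=0$, with zero starting values. This gives a tame particular solution.

To correct its tip value, consider the square matrix
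$$\mathcal M:(y,t,y')\mapsto\mathcal T\big[2\Pi_d(y,0)+t(\mathcal Aq-\hat\kappa q)+\Pi_f(0,y')\big]$$
on $E_+\times\mathbb C\times E_-$, where $\hat\kappa=\varepsilon\kappa$. Keep $\hat\kappa$ fixed, and first evaluate the other factors at $(i\operatorname{Im}\sigma,0)$. There the three terms in brackets belong to mutually orthogonal spectral subspaces of $L-(\operatorname{Im}\sigma)^2M$, and the last has first component zero. Writing their sum as $Y=(y_1,y_2)$, we obtain as in (9)
$$-\operatorname{Re}\langle\mathcal TY,y_1\rangle\ge c\operatorname{Re}\hat\kappa\,|y_1|^2.$$
Also $|y_2|\le|\mathcal TY|+C|y_1|$. Hence $\|\mathcal M^{-1}\|\le Cm/r$ at this point.

Moving to $(\sigma,\varepsilon)$ changes $\mathcal M$ by $O(\Omega/m)$, and $\Omega\ll r$. So the bound persists, and we obtain a tame analytic right inverse $\mathcal R_{\rm out}$. It has the same $V_u$ component as $\mathcal R_{\rm in}$.

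*Step 2: homogeneous solutions.* If $\nu_j$ converts, choose an analytic vector $u(\sigma,\varepsilon)\in V_d\oplus V_f$ with $\tau(u)\not\equiv0$. Otherwise take $u=q$. Put $W=\Pi_d+\Pi_f+e^{-(1-\ell)m\mathcal A}\Pi_0$, and for $y\in\mathbb C^{2n}$ define
$$Hy=e^{xm\mathcal A}\,\mathcal K\big(\tau(u)Wy-\tau(Wy)u\big).$$
By (12), $Hy$ solves (8) with $f=0$ and $g=0$. It is analytic on $\mathcal D$, and
$$\|H\|\le\text{(tame)}\cdot e^{\ell\operatorname{Re}\kappa}.\tag{17}$$
For $\ell=1$ this follows from (11) and Lemma 1. For $\ell=1/2$, the slow component of $Hy$ is $\tau(u)e^{(x-1/2)m\mathcal A}\Pi_0y$. Its other components start with size $O(me^{\operatorname{Re}\kappa/2})|y|$ and grow by a tame factor.

Any homogeneous solution with $\mathcal TY(0)=0$ and $\Pi_uY=0$ satisfies $\mathcal KY(0)=Y(0)$ and $\tau(Y(0))=0$. Wherever $\tau(u)\ne0$, it therefore has the representation
$$Y=H\big(\tau(u)^{-1}W^{-1}Y(0)\big),\tag{18}$$
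where $W$ is inverted on $V_d\oplus V_f\oplus V_0$.

Factor the largest power of $\varepsilon$ out of $\tau(u)$ and apply the Weierstrass preparation theorem in $\sigma$. For small $\varrho$, this gives $|\tau(u)|\ge m^{-C}$ outside a bounded number of unit discs in the $\mu$ plane. Since $|\operatorname{Re}\sqrt{\mu_1}-\operatorname{Re}\sqrt{\mu_2}|\le|\mu_1-\mu_2|^{1/2}$, some band $|\operatorname{Re}\kappa-r'|\le1$ with $r'\in[2r,3r]$ avoids these discs. On that band, (18) gives
$$\mathcal R_{\rm in}-\mathcal R_{\rm out}=H\Delta$$
with $\Delta$ analytic and tame.

*Step 3: correction.* Let $\chi$ be a smooth function of $\operatorname{Re}\kappa$ with bounded derivative, equal to $1$ below the band and to $0$ above it. Put $\Theta=\exp(\ell\sqrt{\mu+2i\lambda})$ and
$$\mathcal R=\chi\mathcal R_{\rm in}+(1-\chi)\mathcal R_{\rm out}-H\Theta^{-1}\,\mathcal C[\Theta\Delta\,\bar\partial\chi].$$
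Then $\mathcal P\mathcal R=I$ and $\bar\partial\mathcal R=0$. The formula $\operatorname{Re}\sqrt z=\sqrt{(|z|+\operatorname{Re}z)/2}$ gives
$$\operatorname{Re}\kappa\le\operatorname{Re}\sqrt{\mu+2i\lambda}\le\operatorname{Re}\kappa+\sqrt\lambda\qquad(\operatorname{Im}\mu\ge-\lambda).$$
By the first inequality and (17), $H\Theta^{-1}$ is tame. By the second, $|\Theta|$ is at most a tame multiple of $e^{\ell\sqrt\lambda}$ on the band. The Cauchy transform costs a further factor $O(m^2)$. ∎

Note that $\ell\sqrt\lambda\le\sqrt{1+\delta}\,\gamma\rho$. Complex conjugation gives the same result near $-\nu_j$.

### 4.3 Proof of Theorem 3

By Lemmas 1 and 2 and compactness, finitely many open intervals $I_l$, independent of $m$, cover $\mathbb R$ and have the following property. On the part of the strip where $\operatorname{Im}s\in mI_l$, there is an analytic right inverse $\mathcal R_l$ bounded by $e^{\sqrt{1+\delta}\gamma\rho+o(\rho)}$. Two of the intervals are half-lines, and on them $\mathcal R_l=\mathcal R_0$.

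Choose $d>0$ and a measurable partition of $\mathbb R$ into sets $J_l$ whose $3d$-neighborhoods lie in $I_l$. The entire functions
$$\chi_l(s)=(\pi\Omega)^{-1/2}\int_{mJ_l}e^{(s-it)^2/\Omega}\,dt$$
sum to $1$ and are bounded by $e^\Omega$ on the strip. They are at most $e^{-cm^2/\Omega}$ where $\operatorname{dist}(\operatorname{Im}s,mJ_l)\ge dm$. Let $\vartheta_l(\operatorname{Im}s)$ be smooth, with bounded derivative, equal to $1$ within distance $dm$ of $mJ_l$ and to $0$ beyond $2dm$. Then
$$\widetilde{\mathcal R}=\sum_l\chi_l\big(\vartheta_l\mathcal R_l+(1-\vartheta_l)\mathcal R_0\big)$$
is a smooth right inverse. It obeys the same bound as the $\mathcal R_l$, because $m^2/\Omega\gg m$.

Let $\Phi(s)y$ be the solution of $\mathcal Pw=0$ with $w(0)=y$. It is entire, and the proof of Lemma 1(i) gives $\|\Phi\|\le(1+|s|)e^{Cm}$ on the strip. We have
$$\bar\partial\widetilde{\mathcal R}=\sum_l\chi_l\,\bar\partial\vartheta_l\,(\mathcal R_l-\mathcal R_0)=\Phi\Delta_1,$$
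where $\Delta_1$ is supported in $|s|\le Cm$ and $\|\Delta_1\|\le e^{Cm-cm^2/\Omega}$. Its Cauchy transform decays like $1/|s|$, so $\Phi\,\mathcal C[\Delta_1]\to0$ uniformly. Thus $\widetilde{\mathcal R}-\Phi\,\mathcal C[\Delta_1]$ is an analytic right inverse with the same bound. Since $\delta$ is arbitrary, the theorem follows. ∎

## 5 Stability and Optimality of the Closed Loop

### 5.1 The uncontrolled motion

**Lemma 3.** *Under Assumption 1, $p\ge p_0$. The matrix $F(z)=(M+zL)^{1/2}-\Xi$ is singular for some $z>0$ if and only if $p>p_0$. If $p=p_0$, then $\|S(t)\|\le m^{C(1+t)}$ for $m\ge2$.*

*Proof. Step 1: counting eigenvalues.* Put $L_t=(t+M)^{-1/2}L(t+M)^{-1/2}$. For $z\notin(-\infty,0)$, the integral formula for the square root gives
$$F(z)=F(0)+\frac1\pi\int_0^\infty(t+M)^{-1/2}\,zL_t(I+zL_t)^{-1}\,(t+M)^{-1/2}\sqrt t\,dt.\tag{19}$$
So $F(z)-F(0)$ is a superposition of the functions $zl/(1+zl)$, $l>0$, with positive semidefinite coefficients. In particular, the ordered eigenvalues of $F$ are nondecreasing on $[0,\infty)$.

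As $z\to+\infty$, an orthogonal matrix $I+O(1/z)$ block diagonalizes $L+M/z$ with respect to $\ker L$ and its complement. Hence
$$(M+zL)^{1/2}=(M_0^{1/2}\oplus0)+\sqrt z\,L^{1/2}+O(z^{-1/2}).$$
Taking a Schur complement, we see that for large $z$ the matrix $F(z)$ has $p_0$ negative eigenvalues, and that $F^{-1}$ has a finite limit. Since $F(0)$ has $p$ negative eigenvalues, the first two assertions follow.

*Step 2: the tip operator.* Assume now $p=p_0$. If $F(z)y=0$ with $z$ nonreal, taking $\operatorname{Im}\langle F(z)y,y\rangle$ in (19) shows that the coefficients annihilate $y$. Then $F(0)y=0$, so $y=0$.

Thus $-F^{-1}$ is analytic with nonnegative imaginary part in the upper half-plane. It is also analytic, Hermitian and bounded on $[0,\infty)$. Its Nevanlinna representation [19] therefore takes the form
$$F(z)^{-1}=F_\infty+\int_{(0,\infty)}\frac{d\Sigma(t)}{t+z},\qquad d\Sigma\ge0,\qquad\int t^{-1}d\Sigma(t)<\infty,$$
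with a constant matrix $F_\infty$. For $\operatorname{Re}s>0$ and $z=m^2/s^2$, we have $|t+z|\ge t\operatorname{Re}s/|s|$. So $\Lambda(s)=s(M+zL)^{1/2}$ satisfies
$$\|(\Lambda-s\Xi)^{-1}\|\le C/\operatorname{Re}s.\tag{20}$$
For $|s|\ge Cm$ this improves to $C/|s|$, because $F(0)$ is invertible.

Write $\Lambda=\Lambda_1+i\Lambda_2$ with Hermitian parts. By (19), $\Lambda_1\ge(\operatorname{Re}s)M^{1/2}$. Since $\Lambda^2=s^2M+m^2L$, we have $\Lambda_1\Lambda_2+\Lambda_2\Lambda_1=(\operatorname{Im}s^2)M$. This Lyapunov equation shows that $\Lambda_2$ is semidefinite.

*Step 3: the lower order terms.* The functions $e^{-x(\Lambda+X)}y$ solve the homogeneous differential equation in (7) if
$$\mathcal LX:=\Lambda X+X\Lambda=G\Lambda+GX+R-X^2.\tag{21}$$
In the Frobenius norm, $\|\mathcal L^{-1}\|\le C/\operatorname{Re}s$. Moreover,
$$\operatorname{Re}\operatorname{tr}(\Lambda X\Lambda^*X^*)=\operatorname{tr}(\Lambda_1X\Lambda_1X^*)+\operatorname{tr}(\Lambda_2X\Lambda_2X^*)\ge0,$$
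so $\|X\Lambda\|\le\|\mathcal LX\|$ for every $X$. Consequently $\|\mathcal L^{-1}(G\Lambda)\|=\|(\mathcal L^{-1}G)\Lambda\|\le\|G\|$.

The contraction principle now gives an analytic solution of (21) with $\|X\|\le\|G\|+1$ for $\operatorname{Re}s\ge s_0$, where $s_0$ is independent of $m$. Increase $s_0$ so that $\Lambda+X$ has positive Hermitian part and, by (20) and a Neumann series,
$$\|(\Lambda+X-s\Xi+B)^{-1}\|\le Cm/|s|\qquad(\operatorname{Re}s\ge s_0).\tag{22}$$

*Step 4: return to the time domain.* Extend a unit initial state to $\mathbb R$ with bounded norm, and solve the equation on the line. The energy, including the term $k\langle Lw,w\rangle$, is $O(m^2)$ for $t\le1$. Multiplying the equation by $w_x$ and integrating over $x>0$ bounds the traces of $w_t,w_x$ at $x=0$ by $m^C$ in $L^2(0,1)$.

Let $g$ be the tip residual of this solution on $0<t<1$. Add to the solution the causal function with transform
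$$e^{-x(\Lambda+X)}(\Lambda+X-s\Xi+B)^{-1}\hat g.$$
The sum solves (4) for $t<1$ with some $L^2$ input. By (22), its tip velocity is at most $m^C$ in $L^2(0,1)$. The input cannot affect the tip before a time $t_0\in(0,1]$ depending only on $M$. So the same bound holds on $(0,t_0)$ for $U=0$. The energy $E$ of that solution satisfies $E'\le CE+C|w_t(0,t)|^2$. Hence $\|S(t)\|\le m^C$ for $t\le t_0$, and iteration finishes the proof. ∎

### 5.2 Upper bounds in Theorem 1

**Lemma 4.** *Suppose $\|S(t)\|\le e^{a(1+t)}$, and let $\Omega>\max(a,\omega)$ be arbitrary. Suppose that an analytic right inverse on $-\omega<\operatorname{Re}s<\Omega$ is bounded by $K_0\ge1$. Then (14), with a suitable $T_1$, gives (1) and $\|e^{\omega t}U\|_{L^2}\le K\|Z(0)\|$, where*
$$\log K\le\frac{\Omega+\omega}{\Omega-a}\,\log\big(CmK_0e^{4\Omega}\big).$$

*Proof.* The residuals are supported in $[T_1,T_1+1]$ and have $L^2$ norm at most $Ce^{a(T_1+2)}\|Z^*\|$. By analyticity, $w^1$ does not depend on the line of integration. For $-\omega\le\beta\le\Omega$, Plancherel's theorem gives
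$$\sup_x\int_{\mathbb R}e^{-2\beta(t-T_1)}\big(|w^1|^2+|w^1_t|^2+|w^1_x|^2\big)dt\le CK_0^2e^{2\Omega}\|(f,g)\|^2.$$
This controls both the interior norm and the boundary fluxes. Apply the energy identity on $[t',t]$, after mollifying in time, and average over $t'\in[t-1,t]$. It follows that the state $Z^1$ of $w^1$ is continuous, and
$$\|Z^1(t)\|\le K_1e^{aT_1+\beta(t-T_1)}\|Z^*\|,\qquad K_1=CmK_0e^{4\Omega}.$$
With $\beta=\Omega$, $t=0$ and $T_1=\log(2K_1)/(\Omega-a)$, we get $\|\mathcal E\|\le1/2$. With $\beta=-\omega$, we get the two required estimates with $K=CK_1e^{(a+\omega)T_1}$. ∎

In case (a), Lemma 3 allows $a=C\log m$. Theorem 3 and (16) then give $\log K\le(\gamma+o(1))\rho$. In case (b), use (6) with $a=Cm$, take $\Omega=2a$, and use $\mathcal R_0$. This gives $\log K\le Cm$.

For the feedback, use the law for the rate $(1+\delta)\omega$ and restart it with period $T_p=\log K/(\delta\omega)$. Each period reduces the norm by a factor $e^{-\omega T_p}$ or better, so (1) holds. Finally let $\delta\to0$ slowly.

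### 5.3 Lower bounds in Theorem 1

Let $\mathcal F$ be the space of $\mathbb C^n$-valued functions whose components are combinations of $1$, $x$, $\cos\pi x$, $\sin\pi x$, $\cos2\pi x$ and $\sin2\pi x$. Fix a real basis of $\mathcal F$. For $K\ge1$, consider the following property.

**(P)** For each basis element $f$, the problem $\mathcal P(s)w=(f,0)$ has a solution that is analytic on $\{\operatorname{Re}s>-\omega,\ |s|>C\}$ and satisfies $\|w\|_{H^1}\le K$.

Take the Laplace transform of a trajectory starting at $(0,M^{-1}f)$, using the weak form of (4) with test functions that vanish at $x=1$. This shows that (P) holds with $\omega$ replaced by $(1-\delta)\omega$ and $K=C_\delta\mathcal O_k(\omega)$. So the lower bound in (15) follows from the next lemma.

**Lemma 5.** *Under Assumption 2 and for admissible $\omega$, property (P) implies $\log K\ge(\gamma-o(1))\rho$.*

*Proof.* The function $xg$ has tip value $g$, and its interior residual lies in $\mathcal F$. Taking linear combinations and using the differential equation, we obtain an analytic right inverse on $\mathcal F\times\mathbb C^n$. Its norm is at most $m^CK$ for $|s|=O(m)$.

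Fix $j$, put $\lambda=(1-\delta)bm\omega$, and work on the half-disc
$$|\mu+i\lambda|\le\varrho m^2,\qquad\operatorname{Im}\mu\ge-\lambda.$$
By (10), $\operatorname{Re}s>-\omega$ there. Let $\varphi$ be a scalar combination of the six functions above, with analytic coefficients of size $O(m)$. Write $q=(q_1,q_2)$ and solve
$$\mathcal Pw=\big(\varphi q_2+\varepsilon(\varphi G+\varphi')q_1,\ -\varepsilon\varphi(0)q_1\big).$$
Then $Y=(w,\varepsilon w'+\varepsilon^2\varphi q_1)$ satisfies
$$\varepsilon Y'=\mathcal AY-\varepsilon^2\varphi q,\qquad\mathcal TY(0)=0,\qquad|Y|\le m^CK.$$
Its slow component is $\phi\,\mathcal Aq+\varepsilon\phi'q$, where $\phi''=\mu\phi-\varphi$.

*Case $\ell=1/2$.* Take $\varphi=1$ and $\Psi(\mu)=\phi'(0)-\phi'(1)$. Testing the equation against $\cos2\pi lx$ gives $\Psi(0)=1$ and $\Psi(-4\pi^2l^2)=0$ for the integers $l\ge1$ in range.

*Case $\ell=1$.* Here $\tau$ vanishes on $V_d\oplus V_f$. The component $\Pi_uY$ is unforced, so $|\Pi_uY(0)|\le m^CKe^{-cm}$. The condition $\tau(Y(0))=0$ therefore reads
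$$\phi'(0)=a\phi(0)+d,\qquad a=-m\frac{\tau(\mathcal Aq)}{\tau(q)},\qquad|d|\le m^CKe^{-cm},$$
with $a,d$ analytic in $\mu$. Note that $a$ does not depend on $\varphi$, that $a=O(m)$, and that $da/d\mu=O(1/m)$. By the last bound, there is $l_0\in\{1,2\}$ with $|l_0^2\pi^2+a^2|\ge1$ at $\mu=-l_0^2\pi^2$. Take
$$\varphi=-a\sin l_0\pi x-l_0\pi\cos l_0\pi x,\qquad\psi=\phi'-a\phi-d\cosh\kappa x.$$
For small $\varrho$ we have $|\psi|\le m^CK$. Also
$$\psi(0)=0,\qquad\psi''=\mu\psi-(l_0^2\pi^2+a^2)\sin l_0\pi x.$$
Put $\Psi(\mu)=\psi(1)$. Testing against $\sin l\pi x$ gives $|\Psi(-l_0^2\pi^2)|\ge c$ and $\Psi(-l^2\pi^2)=0$ for $l\ge3$ in range.

*Counting zeros.* In both cases $\Psi$ is analytic and bounded by $m^CK$. It vanishes at the points $\mu_l=-(\pi l/\ell)^2$, $l\ge3$, of the half-disc, and $|\Psi(\mu_0)|\ge c$ at some $\mu_0\in[-4\pi^2,0]$. Write $z=\mu+i\lambda$ and $z_l=\mu_l+i\lambda$. The factors
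$$\frac{z-z_l}{z-\bar z_l}\cdot\frac{\varrho^2m^4-zz_l}{\varrho^2m^4-z\bar z_l}$$
have modulus one on the boundary of the half-disc. Fix $Q>0$ and divide $\Psi$ by the factors with $3\le l\le Q\ell\sqrt\lambda/\pi$. Since $\lambda=o(m^2)$, these zeros lie in the half-disc, and the second fraction at $z_0$ is $1+o(1)$ uniformly. The maximum principle gives
$$\log(m^CK)\ge\frac12\sum_l\log\Big(1+\frac{4\lambda^2}{(\pi l/\ell)^4}\Big)-o(\sqrt\lambda)=\frac{\ell\sqrt\lambda}{2\pi}\int_0^Q\log\Big(1+\frac4{t^4}\Big)dt-o(\sqrt\lambda).$$
The integral tends to $2\pi$ as $Q\to\infty$. Letting $\delta\to0$ and maximizing over $j$ proves the lemma. ∎

For the lower bound in (b), Lemma 3 gives $\sigma_0>0$ with $\det F(\sigma_0^{-2})=0$. Near $(\sigma_0,0)$, the matrix $\mathcal A$ has no imaginary eigenvalues, so $\mathbb C^{2n}$ splits into a decaying subspace $V_d$ and a growing subspace $V_u$. For $\varepsilon=0$, the restriction $\mathcal T|_{V_d}$ is represented by $-\sigma F(\sigma^{-2})$, whose determinant has an isolated zero at $\sigma_0$. By Hurwitz's theorem, $\mathcal T|_{V_d}$ is singular at points $(\sigma_\varepsilon,\varepsilon)$ with $\sigma_\varepsilon\to\sigma_0$.

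At such a point choose a unit vector $g\perp\mathcal TV_d$. The Laplace transforms of bounded trajectories converge at $s=m\sigma_\varepsilon$. As in Lemma 5, they give a solution of $\mathcal Pw=(0,g)$ with $|Y|\le m^C\mathcal O_k(0)$. Then
$$\varepsilon=\langle\mathcal TY(0),g\rangle=\langle\mathcal T\Pi_uY(0),g\rangle\le m^Ce^{-cm}\mathcal O_k(0).$$
Since $\mathcal O_k(\omega)\ge\mathcal O_k(0)$, Theorem 1 is proved. ∎

### 5.4 Proof of Theorem 2

(a) We have $M_0^{1/2}\ge(M^{1/2})_0$, where the right side is the compression to $\ker L$. So Assumption 1 holds with $p=p_0=0$ for both $\Xi$ and $-\Xi$. Clearly $\mathcal O_k(\omega)\le e^{\omega T}\mathcal N_k(T)$. Taking $\omega=\gamma^2m/(4T^2)$ in (15) gives the lower bound.

For the upper bound, take $\omega=(\gamma+\delta)^2m/T^2$, so that $\rho=(\gamma+\delta)m/T$. The law (14) gives $\|Z(T)\|\le e^{-(\delta-o(1))\rho}\|Z(0)\|$. Subtract the uncontrolled solution with final state $Z(T)$. Time reversal replaces $\Xi$ by $-\Xi$, and $T\log m=o(\rho)$. By Lemma 3, the subtracted solution therefore has norm at most $\frac12\|Z(0)\|$ on $[0,T]$. The difference vanishes at time $T$, and a Neumann series lets us prescribe its initial state. Hence $\log\mathcal N_k(T)\le(\gamma+o(1))\rho$, and we let $\delta\to0$.

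(b) Let $\chi$ be the characteristic polynomial of $E_1$. For $t>t_1$, the solution $\chi(\partial_t)w$ has zero Cauchy data at $x=0$. Uniqueness in the $x$ direction, after mollification in time, makes it vanish for $t>t_2=t_1+\|M^{1/2}\|$.

So after $t_2$ the state is an exponential polynomial with fixed exponents and degrees, and its coefficients are at most $CK_k\|Z(0)\|$. Its Laplace transform thus continues analytically to $|s|>C$, and (P) holds for every $\omega>0$ with $K=CK_ke^{t_2\omega}$.

Suppose $\log K_k=o(m)$ along a sequence. Then $\omega=\max(1,\log K_k)$ is admissible, and Lemma 5 gives $C\omega\ge(\gamma-o(1))\sqrt{\omega m}$. This contradicts $\omega=o(m)$. ∎

## 6 Least Overshoot of the *N*-layer Timoshenko Beam

For the beam, $L$ consists of a $v$ block and a $\theta$ block. Each is tridiagonal with nonzero off-diagonal entries and has a one-dimensional kernel. So each contributes $N-1$ distinct cut-offs, and Assumption 2 only asks that the two lists be disjoint. If all $k^i_{ta}$ are multiplied by a common factor, this excludes at most $(N-1)^2$ values of the factor. In terms of the mode shape at the cut-off,
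$$c_j^2=\frac{\sum\eta_iv_i^2}{\sum\beta_iv_i^2}\qquad\text{or}\qquad c_j^2=\frac{\sum\alpha_i\theta_i^2}{\sum\zeta_i\theta_i^2}.$$

The kernel of the $v$ block is $v_1=\dots=v_N$. So Assumption 1 reads
$$\xi_{2i-1}\ne\sqrt{\beta_i/\eta_i}\ \text{ for all }i,\qquad\sum\eta_i\xi_{2i-1}\ne\sqrt{\sum\eta_i\sum\beta_i}.\tag{23}$$
The first condition is the one imposed in [1]. The number $p$ counts the layers with $\xi_{2i-1}>\sqrt{\beta_i/\eta_i}$. The number $p_0$ is $1$ if the left side of the second condition is the larger, and $0$ otherwise.

**Theorem 4.** *Consider the beam (2)–(3) under (23), with an admissible rate $\omega$.*

*(i) If $p>p_0$, in particular if $p\ge2$, then $\log\mathcal O_k(\omega)$ has order $\sqrt k$.*

*(ii) Suppose that the cut-offs are distinct and that $p=p_0$, which holds in particular if $p=0$. Then (15) holds. If moreover $(\xi_1,\xi_3,\dots,\xi_{2N-1})$ lies outside a proper algebraic subset of $\mathbb R^N$, determined by the coefficients in (2), then*
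$$\lim_{k\to\infty}\frac{\log\mathcal O_k(\omega)}{\sqrt\omega\,k^{1/4}}=\max_j\frac1{c_j}\sqrt{\frac{\nu_j}2}.$$

*(iii) If the cut-offs are distinct, the block backstepping controller of [1], with a target matrix $E_1$ independent of $k$, has overshoot at least $e^{c\sqrt k}$ for large $k$.*

*Proof.* In [1, Section 5.1], the transformed actuated state vanishes after one transit time, which does not depend on $k$. From then on, the vector of tip displacements and angles obeys $\dot X=E_1X$. So (iii) follows from Theorem 2(b). By Theorem 1, it remains to show that each cut-off converts outside a proper algebraic set.

Fix $\nu=\nu_j$ and put $D=i\nu\operatorname{diag}(\xi_{2i-1})$. Let $E^v_\pm$ be the parts of $E_\pm$ in the $v$ block, and regard $e$ as a vector in its own block. The space $E_-^v$ is nonzero, because $A$ is negative on $\ker L$. Choose a real eigenvector $u\in E^v_-$. Eigenvectors of the tridiagonal blocks of $A$ have nonzero first entries. Hence some invertible diagonal matrix $D_0$ satisfies
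$$u^TD_0^{-1}e\ne0,\qquad u^TD_0^{-1}\Gamma e\ne0.\tag{24}$$

*A cut-off of the $v$ block.* At the base point, $\mathcal T(V_d\oplus V_f)$ contains the $\theta$ block. Its $v$ part is $(D-A^{1/2})E^v_++DE^v_-+E^v_-$. Put $D=tD_0$, rescale the spanning vectors and let $t\to\infty$. The limiting vectors span $D_0e^\perp+E^v_-$, which is $\mathbb C^N$ by (24). So some $N\times N$ minor is a nonzero polynomial in $D$, and $\nu_j$ converts off its zero set.

*A cut-off of the $\theta$ block.* The nondegenerate bilinear form
$$[\widetilde Y,Y]=\tilde y_1^Ty_2-\tilde y_2^Ty_1+\varepsilon\tilde y_1^TGy_1$$
is conserved by $\varepsilon Y'=\mathcal AY$. It therefore pairs only opposite eigenvalues, and the annihilator of $V_d\oplus V_f$ is $V_d\oplus V_0$.

Fix $\sigma=i\nu$. By (12), $\tau=y^T\mathcal T$ for an analytic vector $y(\varepsilon)$, and $y(0)=e$ because $\Xi e=0$. Then $\tau=[\widetilde Y,\cdot\,]$ with
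$$\widetilde Y=\big(y,\ (\varepsilon B^T-\varepsilon G-i\nu\Xi)y\big).$$
If $\nu_j$ does not convert, then $\widetilde Y\in V_d\oplus V_0$ for all small $\varepsilon$. Since $\mathcal A(e,0)=O(\varepsilon^2)$, we also have $(I-\Pi_0)(e,0)=O(\varepsilon^2)$. Hence $\partial_\varepsilon\widetilde Y(0)$ belongs to $V_d\oplus V_0$ at the base point. By (5), its $v$ components give
$$\Gamma e\in(D-A^{1/2})E_+^v.$$
On the other hand, $\Gamma e\notin D_0E^v_+$ by (24), since $u\perp E_+^v$. Taking $D=tD_0$ with $t\to\infty$ again shows that the displayed inclusion forces a nonzero polynomial in $D$ to vanish. ∎

## 7 Examples

**Repeated layers.** Let all coefficients in (2) other than $k$ equal $1$, except for a common value $k_{ta}$. All transport speeds are then equal, and $c_j=1$. The cut-offs are $2\sin\frac{j\pi}{2N}$ and $2\sqrt{k_{ta}}\sin\frac{j\pi}{2N}$ for $1\le j<N$. If they are distinct, then for almost all tips with $\xi_{2i-1}<1$,
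$$\gamma=\Big(\max\{1,\sqrt{k_{ta}}\}\cos\frac\pi{2N}\Big)^{1/2}.$$
This stays bounded as layers are added.

For $N=3$ and $k_{ta}=2$, the formula gives $\gamma=(3/2)^{1/4}\approx1.11$. Suppose instead that the three tips are identical. The motions that are odd under exchange of the outer layers then form a subsystem with $n=2$ and cut-offs $1$ and $\sqrt2$. At $\nu=1$ this subsystem has $V_f=0$ and $\dim V_d=1$, so the cut-off does not convert and $\gamma\ge\sqrt2$. Exact symmetry thus gives a strictly larger exponent than almost every nearby choice of tips.

**A continuum of layers.** Consider $u_{tt}=u_{xx}+u_{yy}$ on $(0,1)\times(0,\pi)$. Impose $u=0$ at $y=0,\pi$, the condition $u_x=-\xi u_t$ at $x=0$ with $\xi<1$, and a Neumann input on $x=1$. Solutions are understood mode by mode.

The coefficient of $\sin ly$ solves (4) with $n=1$, $M=L=1$ and $k=l^2$. At its only cut-off $V_d=V_f=0$, so $\gamma=\sqrt2$. Fix $\omega>0$, and consider initial states whose modes satisfy
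$$\sum_le^{2a\sqrt l}\|Z_l(0)\|^2<\infty.$$

- If $a>\sqrt{2\omega}$, every such state can be made to decay at rate $\omega$ in the energy norm by an $L^2$ input. This follows by summing the bounds of Section 5.2, with $\mathcal R_0$ used for the finitely many low modes.
- If $a<\sqrt{2\omega}$, some such state cannot. Choose $a<a'<\sqrt{2\omega}$, and in each mode take a state of norm $e^{-a'\sqrt l}$ that needs overshoot at least $\frac12\mathcal O_{l^2}(\omega)$.

So the threshold for the rate $\omega$ is the Gevrey class of order $2$ and radius $\sqrt{2\omega}$. This complements the analytic regularity that arises for control in finite time [13].

## 8 Concluding remarks

For constant coefficients, non-critical tips and distinct cut-offs, the logarithm of the least overshoot at a fixed rate grows like $k^{1/4}$ or like $k^{1/2}$, according as $p=p_0$ or $p>p_0$. In the first case we found its exact leading term. Backstepping with a fixed target pays the larger order in both cases, because it imposes finite-dimensional dynamics on the tip after one transit time.

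The $o(1)$ terms are not claimed to be uniform in $N$ or in the coefficients. Formula (15) does not cover a coincidence between a $v$ cut-off and a $\theta$ cut-off, which occurs for the particular data simulated in [1]. That case, the exact constant when $p>p_0$, and spatially varying coefficients remain open.
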